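\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\risk}{\operatorname{risk}}

\begin{document}

\title{Simultaneously optimal isotonic regression\\ for a functional and its Bayes risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Isotonic regression for a mean or a quantile has a solution that is optimal for all consistent losses at once. For (mean, variance) and (Value-at-Risk, Expected Shortfall) this is known to fail. We show that simultaneous optimality returns, for all data and all partial orders, if pairs are viewed as quadrants and finite unions of quadrants are admitted as fitted values. This enlargement does not change the optimal value of any elementary loss. It yields a canonical monotone estimator of the Bayes risk that is computable in polynomial time, whereas the original problem for Expected Shortfall is NP-hard with two covariates. We give risk bounds on arbitrary partial orders and an oracle property on total orders.
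\end{abstract}

\section{Introduction}

Given observations $(z_1,y_1),\dots,(z_n,y_n)$ with ordered covariates, isotonic regression estimates a conditional functional $T$ by minimizing a loss over all increasing functions. The loss should be consistent for $T$, meaning that its expectation under a distribution $P$ is minimized at $T(P)$. There are many such losses, but for means, quantiles and other one-dimensional identifiable functionals the choice is immaterial: one fit minimizes all of them \citep{Barlow,Jordan}. This \emph{simultaneous optimality} makes isotonic regression a canonical procedure, and it underlies its use in distributional regression \citep{Henzi} and in forecast evaluation \citep{Dimitriadis,Resin}.

The variance and the expected shortfall $\ES_\alpha$ have no strictly consistent loss. Each of them is, however, a \emph{Bayes risk}
\[
\underline{L}(P)=\inf_{q\in\R}\E_P L(q,Y)
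\]
of a loss $L$ for another functional $T$, namely the mean and the quantile $q_\alpha$. The pair $(T,\underline L)$ has a large class of consistent losses \citep{Fissler,Frongillo}. \citet{MZ} studied isotonic regression for such pairs. They showed that a simultaneously optimal pair need not exist, and in their simulations it hardly ever exists for large samples. They therefore fix one loss and propose an alternating algorithm, whose global optimality they leave open. This raises three questions. Is there a canonical isotonic regression for a Bayes risk at all? Can it be computed? Does it estimate well?

In this article, we answer these questions affirmatively. The losses for $(T,\underline L)$ are additive functions of a quadrant whose corner is the reported pair. The obstruction to simultaneous optimality turns out to be that a union of quadrants is not a quadrant. We therefore admit finite unions, which we call staircases. Our main result, Theorem~\ref{thm:main}, states that on every partial order a single isotonic staircase fit minimizes all losses in the class. Its loss is never larger than that of an isotonic pair, and for each elementary loss it equals that of the best isotonic pair. The edge of the fitted staircase is an ordinary real-valued monotone estimator of the Bayes risk. It involves neither a tuning parameter nor a choice of joint loss, and it is given by a max-min formula. On a total order, it is the isotonic least squares fit to the increments of the optimal loss for $T$ as the observations are added from right to left.

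For $(q_\alpha,\ES_\alpha)$ we show that staircases with any number of steps are needed. We also show that they remove a computational barrier. The staircase fit is found in polynomial time, while the best isotonic pair for a single smooth loss is NP-hard to find with two covariates.

Finally, for bounded responses, we bound the error of the new estimator on any partial order by that of Gaussian isotonic least squares with the same signal. On total orders, under a margin condition, the mean squared distance to an oracle that knows $T$ is $O((\log n/n)^{4/5})$. The mean squared distance to the loss-dependent fits of \citet{MZ} is $O(\log^2 n/n)$. Both are negligible against the minimax rate $n^{-2/3}$.

Joint estimation of ordered normal means and variances goes back at least to \citet{Shi}. Recent work on expected shortfall regression concerns linear models \citep{He,Li} and two-step nonparametric methods \citep{Barrera,Yu}, and does not address simultaneous optimality. Isotonic distributional regression \citep{Henzi} gives a monotone plug-in estimate of $\ES_\alpha$, but it constrains all quantiles and need not minimize the joint losses. Our tools from submodular optimization are classical. The lattice arguments are due to \citet{Topkis}, and the decomposition in Section~\ref{sec:construction} is that of \citet{Fujishige}; see \citet{Bach13} for an exposition and \citet{Bach18} for a different use of submodularity in isotonic regression. What is new here is the staircase formulation and the results that it leads to.

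Section~\ref{sec:prelim} introduces the losses and their extension to staircases. In Section~\ref{sec:iso}, we construct the solution, prove its simultaneous optimality and draw conclusions for pairs. Section~\ref{sec:risk} contains the risk bounds. The hardness result is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $V:\R^2\to\R$ be a measurable identification function such that $V(\cdot,y)$ is increasing, left-continuous, negative on $(-\infty,y)$ and positive on $(y,\infty)$. We write $V(\eta,P)=\E_PV(\eta,Y)$, and likewise for losses, assuming that these expectations exist. As in \citet{Jordan}, the induced functional is the interval
\[
T(P)=\big[\sup\{\eta:V(\eta,P)<0\},\ \inf\{\eta:V(\eta,P)>0\}\big].
\]
Its elementary losses \citep{Ehm} are
\[
S_{\eta,1}(q,y)=(\one\{\eta\le q\}-\one\{\eta\le y\})V(\eta,y),\qquad \eta\in\R .
\]
Let $\mathcal L$ consist of their mixtures over locally finite measures, up to addition of a function of $y$. We fix $L\in\mathcal L$ with mixing measure $H_0\neq0$, so that
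\begin{equation}\label{eq:incr}
L(q',y)-L(q,y)=\int_{(q,q']}V(\eta,y)\diff H_0(\eta),\qquad q\le q'.
\end{equation}
This identity shows that $L(\cdot,P)$ is minimal on $T(P)$, and the same holds for every member of $\mathcal L$.

In \citet{MZ}, $T$ is increasing in the covariate and $\underline L$ is decreasing. We work with $e(P)=-\underline L(P)$, so that both components are increasing. The second family of elementary losses is
\[
S_{c,2}(q,e,y)=\one\{c\le e\}(L(q,y)+c)-c\one\{c\le0\},\qquad c\in\R .
\]
We consider all losses
\begin{align}
\tilde L(q,e,y)&=L'(q,y)+\int S_{c,2}(q,e,y)\diff H_2(c)\label{eq:loss}\\
&=L'(q,y)+w(e)\big(L(q,y)+e\big)-\phi(e),\notag
\end{align}
where $L'\in\mathcal L$, $H_2$ is a measure with $w(e)=H_2((-\infty,e])<\infty$ for all $e$, and $\phi(e)=\int_0^ew(c)\diff c$. This is the class of \citet{Frongillo} in the mixture form of \citet{Ziegel} and \citet[Lemma 2.1]{MZ}. It contains all elementary losses. The Bregman divergence of the convex function $\phi$ is
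\begin{equation}\label{eq:breg}
\begin{split}
B_\phi(u,e)&=\phi(u)-\phi(e)-w(e)(u-e)\\
&=\int(\one\{c\le e\}-\one\{c\le u\})(c-u)\diff H_2(c).
\end{split}
\end{equation}

\begin{example}\label{ex:two}
Let $V(\eta,y)=\one\{\eta>y\}-\alpha$ and $L(q,y)=(q-y)_+/\alpha-q$. Then $T=q_\alpha$, $\diff H_0=\diff\eta/\alpha$, and $e=-\ES_\alpha$ is the mean of the lower $\alpha$-tail. Up to regularity conditions, \eqref{eq:loss} comprises all consistent losses for this pair \citep{Fissler}.

Let $V(\eta,y)=\eta-y$ and $L(q,y)=(q-y)^2$. Then $T$ is the mean, $\diff H_0=2\diff\eta$, and $e=-\var$. Here, \eqref{eq:loss} is a proper subclass of the consistent losses.
\end{example}

\begin{definition}
A \emph{staircase} is a decreasing, left-continuous function $x:\R\to[-\infty,\infty)$ with finitely many values such that $\{x>-\infty\}=(-\infty,e(x)]$ for some $e(x)\in\R$. We call $e(x)$ the \emph{edge} of $x$ and write $x(-\infty)$ for its largest value. Staircases are ordered pointwise.
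\end{definition}

We identify the pair $(q,e)$ with the staircase that equals $q$ on $(-\infty,e]$ and $-\infty$ elsewhere. The region below its graph is a quadrant, and the induced order on pairs is the componentwise one. The staircases are exactly the pointwise maxima of finitely many pairs. We extend \eqref{eq:loss} to them by
\begin{equation}\label{eq:ext}
\tilde L(x,y)=L'(x(-\infty),y)+\int S_{c,2}(x(c),e(x),y)\diff H_2(c),
\end{equation}
where the first summand of $S_{c,2}$ is zero for $c>e(x)$. The extension does not change the target of estimation.

\begin{lemma}
For $q\in T(P)$ and every staircase $x$, we have $\tilde L(q,e(P),P)\le\tilde L(x,P)$.
\end{lemma}
\begin{proof}
The term $L'$ is consistent for $T$. For each $c$, we have
\[
\one\{c\le e(x)\}\big(L(x(c),P)+c\big)\ge\min\{0,c-e(P)\},
\]
with equality for $x=(q,e(P))$.
\end{proof}

\section{Isotonic regression}\label{sec:iso}

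\subsection{General results}

Let the covariates $z_1,\dots,z_n$ lie in a partially ordered set. Repetitions are allowed. Put $N=\{1,\dots,n\}$ and write $i\preceq j$ if $z_i\preceq z_j$. For $A\subseteq N$, a family $(x_i)_{i\in A}$ of numbers, pairs or staircases is \emph{isotonic} if $x_i\le x_j$ whenever $i\preceq j$. A set $W\subseteq A$ is an \emph{upper set in $A$} if its indicator is isotonic on $A$. The family $\U$ of upper sets in $N$ is closed under unions and intersections. For a vector $u$, we write $u(A)=\sum_{i\in A}u_i$ and $\{u\ge c\}=\{i:u_i\ge c\}$. Our goal is to minimize
\begin{equation}\label{eq:problem}
\Lambda(x)=\sum_{i=1}^n\tilde L(x_i,y_i)
\end{equation}
over all isotonic families $x=(x_i)_{i\in N}$ of staircases. The problem of \citet{MZ} is the restriction to isotonic pairs, for which we write $\Lambda(q,e)$.

We begin with isotonic regression for $T$ alone. Let $v_\eta(W)=\sum_{i\in W}V(\eta,y_i)$. Since $v_\eta$ is additive, its minimizers among the upper sets in $A$ are closed under intersections. Let $W_\eta(A)$ be the smallest one, and define
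\[
q^A_i=\sup\{\eta:i\in W_\eta(A)\},\quad i\in A,\qquad\qquad \hat q=q^N .
\]
Part (a) of the next lemma is due to \citet{Jordan}, and part (b) is a version of Lemma~A.2 of \citet{MZ}. We include a short proof.

\begin{lemma}\label{lem:one}
\begin{enumerate}
\item[(a)] The vector $q^A$ is isotonic, with values between $\min_iy_i$ and $\max_iy_i$. For every $\eta$, the set $\{q^A\ge\eta\}$ minimizes $v_\eta$ among the upper sets in $A$. Hence, for every $L''\in\mathcal L$, $q^A$ minimizes $\sum_{i\in A}L''(q_i,y_i)$ over isotonic $q$.
\item[(b)] If $U,U'\in\U$ and $U\subseteq U'$, then $q^U\le q^{U'}$ on $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A$ be an upper set in $A'$ and $\eta\ge\eta'$. Put $W=W_\eta(A)$ and $W'=W_{\eta'}(A')$. As $W\cup W'$ is an upper set in $A'$, we have $0\le v_{\eta'}(W\setminus W')\le v_\eta(W\setminus W')$. Thus $v_\eta(W\cap W')\le v_\eta(W)$, which forces $W\subseteq W'$. This gives (b) and shows that $W_\eta(A)$ decreases in $\eta$.

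Clearly, $W_\eta(A)=A$ for $\eta<\min y_i$ and $W_\eta(A)=\emptyset$ for $\eta>\max y_i$. The set $\{q^A\ge\eta\}$ equals $W_{\eta'}(A)$ for all $\eta'<\eta$ close to $\eta$, so it minimizes $v_\eta$ by left-continuity. Therefore $q^A$ is optimal for each $S_{\eta,1}$, and for their mixtures.
\end{proof}

The central object is the negative optimal loss as a function of the subsample,
\[
G(A)=-\sum_{i\in A}L(q_i^A,y_i),\qquad G(\emptyset)=0 .
\]

\begin{lemma}\label{lem:super}
For disjoint $A,A'\subseteq N$, we have $G(A\cup A')\le G(A)+G(A')$. On upper sets, $G$ is supermodular:
\[
G(U\cup U')+G(U\cap U')\ge G(U)+G(U'),\qquad U,U'\in\U .
\]
\end{lemma}
\begin{proof}
For the first claim, restrict $q^{A\cup A'}$ to $A$ and to $A'$. For the second, extend $q^U$ and $q^{U'}$ to $N$ by the value $-\infty$. The extensions are isotonic, and hence so are their pointwise maximum and minimum. These are finite exactly on $U\cup U'$ and $U\cap U'$, respectively. At each index, the maximum and the minimum take the same two values as the two extensions. They are therefore feasible fits on $U\cup U'$ and $U\cap U'$ with combined loss $-G(U)-G(U')$.
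\end{proof}

\subsection{Construction of the solution}\label{sec:construction}

For $c\in\R$, let $f_c(U)=G(U)-c|U|$. By supermodularity, the maximizers of $f_c$ on $\U$ are closed under unions. Let $U_c$ be the largest one.

\begin{proposition}\label{prop:base}
There is an isotonic $\hat e\in\R^n$ with $U_c=\{\hat e\ge c\}$ for all $c$. It satisfies
\begin{equation}\label{eq:base}
G(U)\le\hat e(U)\quad\text{for all }U\in\U,\qquad G(U_c)=\hat e(U_c)\quad\text{for all }c\in\R,
\end{equation}
and, with $U$ and $U'$ ranging over $\U$,
\begin{equation}\label{eq:maxmin}
\hat e_i=\max_{U:\,i\in U}\ \min_{U'\subseteq U:\,i\notin U'}\frac{G(U)-G(U')}{|U\setminus U'|}.
\end{equation}
\end{proposition}
\begin{proof}
For $c'<c$, supermodularity gives
\[
f_{c'}(U_c\cup U_{c'})-f_{c'}(U_{c'})\ge f_{c'}(U_c)-f_{c'}(U_c\cap U_{c'})\ge f_c(U_c)-f_c(U_c\cap U_{c'})\ge0 .
\]
Hence $U_c\subseteq U_{c'}$. For $c'<c$ close to $c$, the set $U_{c'}$ does not depend on $c'$. By continuity it maximizes $f_c$, so it equals $U_c$. Moreover, $U_c=N$ for small $c$ and $U_c=\emptyset$ for large $c$. Thus $\hat e_i=\max\{c:i\in U_c\}$ has the required level sets.

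Let $c_1>\dots>c_K$ be the values of $\hat e$, and put $A_k=U_{c_k}$ and $A_0=\emptyset$. Since $A_{k-1}=U_c$ for $c$ slightly above $c_k$, both $A_{k-1}$ and $A_k$ maximize $f_{c_k}$. Hence $G(A_k)-G(A_{k-1})=c_k|A_k\setminus A_{k-1}|$, which gives the equalities in \eqref{eq:base}. For $U\in\U$,
\begin{align*}
G(U\cap A_k)-G(U\cap A_{k-1})&\le G\big((U\cap A_k)\cup A_{k-1}\big)-G(A_{k-1})\\
&\le c_k\,|(U\cap A_k)\setminus A_{k-1}| .
\end{align*}
Summing over $k$ gives the inequality in \eqref{eq:base}.

For $U=U_{\hat e_i}$, all ratios in \eqref{eq:maxmin} are at least $\hat e_i$, because $U$ maximizes $f_{\hat e_i}$. Conversely, let $i\in U$ and $c>\hat e_i$. Then $U'=U\cap U_c$ does not contain $i$, and $G(U)-G(U')\le G(U\cup U_c)-G(U_c)\le c|U\setminus U'|$. Letting $c\downarrow\hat e_i$ proves \eqref{eq:maxmin}.
\end{proof}

Our estimator of the Bayes risk is $-\hat e$. If $z_1<\dots<z_n$, then \eqref{eq:maxmin} is the classical formula for the isotonic least squares fit to the increments
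\[
G(\{i,\dots,n\})-G(\{i+1,\dots,n\}),\qquad i=1,\dots,n .
\]
In this case only the pool-adjacent-violators algorithm is needed.

The staircase fit is defined by
\begin{equation}\label{eq:xhat}
\hat x_i(c)=\begin{cases}q_i^{U_c},&c\le\hat e_i,\\-\infty,&c>\hat e_i.\end{cases}
\end{equation}
It is decreasing in $c$ by Lemma~\ref{lem:one}(b), and left-continuous because $U_c=\{\hat e\ge c\}$. So $\hat x_i$ is a staircase with edge $\hat e_i$ and $\hat x_i(-\infty)=\hat q_i$. The family $\hat x$ is isotonic because each $U_c$ is an upper set and each $q^{U_c}$ is isotonic.

\begin{proposition}\label{prop:alg}
On any partial order, $\hat e$ and $\hat x$ can be computed with polynomially many arithmetic operations and evaluations of $q^U$ and $G(U)$. For the functionals in Example~\ref{ex:two}, with rational data and rational $\alpha$, this takes polynomial time.
\end{proposition}
\begin{proof}
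A supermodular function on the upper sets of a finite preorder can be maximized with polynomially many evaluations and arithmetic operations \citep{Schrijver}. We obtain $U_c$ from $n+1$ such problems, since $i\in U_c$ if and only if requiring $i\in U$ does not lower the maximum of $f_c$.

Let $A\subsetneq A'$ be two of the sets $U_c$, initially $\emptyset$ and $N$. By \eqref{eq:base}, the number $c=(G(A')-G(A))/|A'\setminus A|$ is the average of $\hat e$ on $A'\setminus A$. If $U_c=A'$, then $\hat e=c$ on $A'\setminus A$. Otherwise $A\subsetneq U_c\subsetneq A'$, and we continue with $(A,U_c)$ and $(U_c,A')$. Fewer than $2n$ values of $c$ are used. In the two examples, computing $q^U$ is a linear or convex quadratic programming problem.
\end{proof}

\subsection{Simultaneously optimal solutions}

\begin{theorem}\label{thm:main}
For all data and all partial orders, the fit $\hat x$ in \eqref{eq:xhat} has the following properties.
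\begin{enumerate}
\item[(a)] It minimizes \eqref{eq:problem} for all losses \eqref{eq:ext} simultaneously. More precisely, for every loss and every isotonic family $x$ of staircases with edges $e_i=e(x_i)$,
\begin{equation}\label{eq:pyth}
\Lambda(x)\ge\Lambda(\hat x)+\sum_{i=1}^nB_\phi(\hat e_i,e_i).
\end{equation}
\item[(b)] For each elementary loss, $\Lambda(\hat x)$ equals the minimum of $\Lambda$ over isotonic pairs.
\item[(c)] Suppose that $x$ minimizes \eqref{eq:problem} for one loss, and that $H_0$ and the measure $H_2$ of this loss charge every open interval. Then the edges of $x$ are $\hat e$, and $x$ minimizes \eqref{eq:problem} for all losses.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The vector $(x_i(-\infty))_i$ is isotonic. By Lemma~\ref{lem:one}(a), its total $L'$-loss is at least that of $\hat q$. Now fix $c$. The set $E_c=\{e\ge c\}$ is an upper set, and $(x_i(c))_{i\in E_c}$ is isotonic. By the definition of $G$ and by \eqref{eq:base},
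\[
\sum_{i\in E_c}\big(L(x_i(c),y_i)+c\big)\ \ge\ c|E_c|-G(E_c)\ \ge\ \sum_{i\in E_c}(c-\hat e_i).
\]
For $x=\hat x$, both inequalities are equalities. Hence the total $S_{c,2}$-loss of $x$ exceeds that of $\hat x$ by at least
\[
\sum_{i=1}^n(\one\{c\le e_i\}-\one\{c\le\hat e_i\})(c-\hat e_i)\ \ge\ 0 .
\]
Integrating with respect to $H_2$ and using \eqref{eq:breg} gives \eqref{eq:pyth}.

(b) For $S_{\eta,1}$, the pair $(\hat q,\hat e)$ has the same loss as $\hat x$. For $S_{c,2}$, so does $(q,\hat e)$, where $q$ equals $q^{U_c}$ on $U_c$ and $\min_iy_i$ elsewhere. Both pairs are isotonic.

(c) As $\phi$ is strictly convex, \eqref{eq:pyth} gives $e=\hat e$. The excess $S_{c,2}$-loss of $x$ over $\hat x$ is nonnegative and left-continuous in $c$, and its $H_2$-integral is zero. It therefore vanishes for all $c$. Taking $c$ small shows that $(x_i(-\infty))_i$ and $\hat q$ have the same total $L$-loss. The same argument with $H_0$ then shows that the excess $S_{\eta,1}$-loss vanishes for all $\eta$.
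\end{proof}

By part (b), the Murphy diagram \citep{Ehm} of $\hat x$ is exactly the lower envelope of the Murphy diagrams of all isotonic pairs. Staircases thus give no extra freedom for any single elementary loss. They allow the optimal solutions for different elementary losses to be combined into one fit.

\begin{example}
Consider the mean and the variance, with responses $-1,5$ at a covariate value $z$ and $-1,1$ at $z'>z$. On the full sample the fitted mean is $1$ and $G=-24$. On the observations at $z'$ it is $0$ and $G=-2$. The fitted variances are therefore $22/2=11$ at $z$ and $2/2=1$ at $z'$. The fit $\hat x$ is the pair $(1,-11)$ at $z$, and the staircase with corners $(1,-11)$ and $(0,-1)$ at $z'$. No isotonic pair is simultaneously optimal, since $S_{c,2}$ requires the mean $1$ at $z'$ for $c<-11$, and the mean $0$ for $-11<c<-1$.
\end{example}

For $(q_\alpha,\ES_\alpha)$, every staircase whose edge lies below all its finite values is forced by some data set. In particular, no bound on the number of steps is compatible with simultaneous optimality.

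\begin{proposition}
Let $T=q_\alpha$ and $L$ be as in Example~\ref{ex:two}, and let $t_1>\dots>t_K>c_K>\dots>c_1$. There are data with totally ordered covariates such that every simultaneously optimal fit equals the pointwise maximum of the pairs $(t_k,c_k)$ at the largest covariate.
\end{proposition}
\begin{proof}
For $k=K,\dots,1$, we place $n_k$ observations at the covariate value $k$. One response equals some $s_k<t_k$, and the others equal $t_k$. Let $A_k$ be the set of observations with covariate at least $k$, and require $n_k>(1+|A_{k+1}|)/\alpha$.

The total $L$-loss at covariate $k$ has slope at most $1/\alpha-n_k$ to the left of $t_k$, and positive slope to the right. A single observation has slope less than $1/\alpha$. So an isotonic fit on $A_k$ strictly improves if its values below $t_k$ are raised to $t_k$, and also if its values above $t_k$ are lowered to $t_k$. The constant $t_k$ is thus the only minimizer on $A_k$, and
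\[
G(A_k)-G(A_{k+1})=n_kt_k-(t_k-s_k)/\alpha+D_k,
\]
where $D_k$ depends on neither $n_k$ nor $s_k$. For large $n_k$, we can choose $s_k<t_k$ so that this equals $n_kc_k$. Then $\hat e=c_k$ at covariate $k$. A simultaneously optimal fit $x$ has edges $\hat e$ by Theorem~\ref{thm:main}(c), and $(x_i(c))_{i\in U_c}$ minimizes the $L$-loss on $U_c$. Hence $x_i(c)=t_k$ for $i\in A_K$ and $c\in(c_{k-1},c_k]$, where $c_0=-\infty$.
\end{proof}

Theorem~\ref{thm:main} also extends the score decomposition of \citet{Dimitriadis} and \citet{Resin} to forecasts $(q_i,e_i)$ of such pairs. Take the forecasts as covariates, with the componentwise order. The forecasts themselves are then an isotonic fit, and so is the constant pair $x^0$ obtained from the empirical distribution of the responses. In
\[
\Lambda(q,e)=\big[\Lambda(q,e)-\Lambda(\hat x)\big]-\big[\Lambda(x^0)-\Lambda(\hat x)\big]+\Lambda(x^0),
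\]
the brackets measure miscalibration and discrimination. They are nonnegative for all losses, with one and the same recalibration $\hat x$.

\subsection{Consequences for pairs}

Two pairs can be read off from $\hat x$. The first is the isotonic pair $(\hat q,\hat e)$. The second is the last corner $(q^\circ,\hat e)$, where $q^\circ_i=\hat x_i(\hat e_i)$. The vector $q^\circ$ is isotonic on each set on which $\hat e$ is constant, but in general not on $N$. Let
\[
R(U)=G(U)+\sum_{i\in U}L(\hat q_i,y_i)\ \ge\ 0
\]
be the gain from refitting $T$ on $U$ alone.

\begin{corollary}\label{cor:pairs}
For every loss \eqref{eq:loss}, the following hold.
\begin{enumerate}
\item[(a)] We have $\Lambda(q^\circ,\hat e)\le\Lambda(q,e)$ for all isotonic pairs $(q,e)$.
\item[(b)] For all isotonic pairs $(q,e)$,
\[
\Lambda(\hat q,\hat e)-\Lambda(q,e)+\sum_{i=1}^nB_\phi(\hat e_i,e_i)\le\int R(U_c)\diff H_2(c).
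\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) We use the be-the-leader argument of \citet{Kalai}. With $A_k$ as in the proof of Proposition~\ref{prop:base}, we claim that for every $L''\in\mathcal L$,
\[
\sum_{i\in A_k}L''(q_i^\circ,y_i)\le\sum_{i\in A_k}L''(q_i^{A_k},y_i).
\]
Indeed, the two vectors agree on $A_k\setminus A_{k-1}$. On $A_{k-1}$, the loss of $q^\circ$ is at most that of $q^{A_{k-1}}$ by induction, and this is at most that of $q^{A_k}$ by Lemma~\ref{lem:one}(a). Applying the claim to $L$ for all $k$, and to $L'$ for $k=K$, gives $\Lambda(q^\circ,\hat e)\le\Lambda(\hat x)$.

(b) We have $\Lambda(\hat q,\hat e)-\Lambda(\hat x)=\int R(U_c)\diff H_2(c)$. Now use \eqref{eq:pyth}.
\end{proof}

The right-hand side in (b) is computable. It bounds both the suboptimality of $(\hat q,\hat e)$ and the distance from $\hat e$ to the second component of any optimal pair. The optimal pair itself is out of reach in general, as the next result shows. It covers, for example, $w=\exp$.

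\begin{theorem}\label{thm:hard}
Let $T=q_\alpha$ and $L$ be as in Example~\ref{ex:two}, with $\alpha$ rational, and fix a loss \eqref{eq:loss} with $L'=0$. Suppose that on some open interval, $w$ is twice continuously differentiable with $w'>0$, and $\phi$ can be evaluated at rational points to accuracy $\epsilon$ in time polynomial in $1/\epsilon$ and the input length. Then it is NP-hard to decide, for rational data with covariates in $\R^2$ under the componentwise order, whether some isotonic pair has total loss at most a given rational number.
\end{theorem}

\section{Risk bounds}\label{sec:risk}

Let the covariates be fixed, and let the responses $Y_i$ be independent with distributions $P_i$ on an interval $[a,b]$. We assume that $V$ and $L$ are bounded on $[a,b]^2$, and let $J$ be a compact interval that contains the values of $-L$ there. Put $e^*_i=e(P_i)$. The model is \emph{well specified} if $e^*$ is isotonic and there is an isotonic $q^*$ with $q_i^*\in T(P_i)$. We write $\Pi$ for the isotonic least squares projection, and $\|\cdot\|$ and $\|\cdot\|_1$ for the unnormalized Euclidean and $\ell_1$ norms.

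\begin{lemma}\label{lem:compare}
We have $\hat e\in J^n$. For $u\in J^n$ and $\Delta(A)=G(A)-u(A)$,
\[
\|\hat e-\Pi u\|^2\le\int_J\big(\Delta(U_c)-\Delta(\{\Pi u\ge c\})\big)\diff c .
\]
\end{lemma}
\begin{proof}
For upper sets $U'\subseteq U$, we have
\[
-\sum_{i\in U\setminus U'}L(a,Y_i)\le G(U)-G(U')\le G(U\setminus U').
\]
The first inequality follows by extending $q^{U'}$ with the value $a$, and the second from Lemma~\ref{lem:super}. So $\hat e\in J^n$ by \eqref{eq:maxmin}.

It is classical that $\Pi u\in J^n$ and that $u(U)\le(\Pi u)(U)$ for $U\in\U$, with equality for the sets $E_c=\{\Pi u\ge c\}$ \citep{Barlow}. Put $d=\hat e-\Pi u$. Together with \eqref{eq:base}, we obtain $d(U_c)\le\Delta(U_c)$ and $d(E_c)\ge\Delta(E_c)$. Finally, $\int_J(d(U_c)-d(E_c))\diff c=\|d\|^2$.
\end{proof}

\subsection{Partial orders}

Let $r_0$ be the oscillation of $L(a,\cdot)$ on $[a,b]$, and let $r>0$ bound that of $V(\eta,\cdot)$ for all $\eta\in[a,b]$. Put
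\[
\sigma=r_0+rH_0((a,b]),\qquad\tau=\sqrt{2\pi}\,\sigma,
\]
and assume $\sigma>0$ to avoid trivialities. For expected shortfall, $\sigma=(b-a)/\alpha$. With a standard Gaussian vector $\varepsilon$, let
\[
\risk(\theta,s)=\E\|\Pi(\theta+s\varepsilon)-\theta\|^2
\]
be the risk of isotonic least squares at the signal $\theta$ and the noise level $s$. The next theorem transfers bounds on this risk to $\hat e$. It needs no density, and the bounds do not depend on $q^*$.

\begin{theorem}\label{thm:risk}
If $e^*$ is isotonic, then
\begin{equation}\label{eq:onesided}
\E\|(\hat e-e^*)_+\|^2\le\Psi:=\tau\int_0^\tau\frac{\risk(e^*,s)}{s^2}\diff s .
\end{equation}
If the model is well specified, then moreover
\begin{equation}\label{eq:twosided}
\E\|\hat e-e^*\|_1\le2\sqrt{n\Psi},\qquad\E\|\hat e-e^*\|^2\le\tfrac12\tau|J|\sqrt{n\risk(0,1)} .
\end{equation}
\end{theorem}
\begin{proof}
Let $\rho$ be the probability measure on $[a,b]$ that has mass $r_0/\sigma$ at $a$ and equals $rH_0/\sigma$ on $(a,b]$. Put $\xi_{\eta,i}=(V(\eta,P_i)-V(\eta,Y_i))/r$ for $\eta>a$, and $\xi_{a,i}=(L(a,P_i)-L(a,Y_i))/r_0$, with $0/0=0$. By \eqref{eq:incr},
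\[
L(q,P_i)-L(q,Y_i)=\sigma\int\one\{\eta\le q\}\,\xi_{\eta,i}\diff\rho(\eta),\qquad q\in[a,b].
\]
As $-L(q,P_i)\le e_i^*$ for all $q$, every $A\subseteq N$ satisfies
\begin{equation}\label{eq:noise}
G(A)\le e^*(A)+\sigma\int\xi_\eta(\{q^A\ge\eta\})\diff\rho(\eta).
\end{equation}
The entries of $\xi_\eta$ are independent, centered and bounded by one. Such a variable is a conditional expectation of a symmetric random sign, which in turn is one of $\sqrt{\pi/2}\,\varepsilon_i$. By Jensen's inequality,
\begin{equation}\label{eq:gauss}
\E f(2\sigma\xi_\eta)\le\E f(\tau\varepsilon)\qquad\text{for convex }f:\R^n\to\R .
\end{equation}

Fix $c$, and put $E_c=\{e^*\ge c\}$, $D=U_c\setminus E_c$ and $D_\eta=\{q^D\ge\eta\}\subseteq D$. The optimality of $U_c$ and Lemma~\ref{lem:super} give
\[
c|D|\le G(U_c)-G(U_c\cap E_c)\le G(D).
\]
By \eqref{eq:noise}, $m_c:=\sum_{i\in D}(c-e_i^*)\le\sigma\int\xi_\eta(D_\eta)\diff\rho(\eta)$. As in the offset method of \citet{Liang}, we double this inequality and subtract $m_c$. Since $c>e_i^*$ on $D$, we obtain
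\[
m_c\le\int\sum_{i\in D_\eta}(t_{\eta,i}-c)\diff\rho(\eta),\qquad\text{where }t_\eta=e^*+2\sigma\xi_\eta .
\]
The set $E_c\cup D_\eta$ is an upper set. By Lemma~\ref{lem:one}(a) for the mean, $\{\Pi t_\eta\ge c\}$ maximizes $\sum_{i\in W}(t_{\eta,i}-c)$ over $W\in\U$. Therefore,
\[
\sum_{i\in D_\eta}(t_{\eta,i}-c)\le\sum_{i=1}^n\big(\one\{c\le(\Pi t_\eta)_i\}-\one\{c\le e_i^*\}\big)(t_{\eta,i}-c).
\]
Multiplying by two and integrating over $c$ yields
\[
\|(\hat e-e^*)_+\|^2\le\int\big(\|t_\eta-e^*\|^2-\|t_\eta-\Pi t_\eta\|^2\big)\diff\rho(\eta)=\int\psi(2\sigma\xi_\eta)\diff\rho(\eta),
\]
where $\psi(\xi)=\max_g\{2\langle\xi,g-e^*\rangle-\|g-e^*\|^2\}$ and $g$ ranges over the isotonic vectors. As $\psi$ is convex, \eqref{eq:gauss} bounds the expectation by $\E\psi(\tau\varepsilon)$. Now,
\[
\psi(s\varepsilon)/s=\max_g\{2\langle\varepsilon,g-e^*\rangle-\|g-e^*\|^2/s\}
\]
lies between $0$ and $s\|\varepsilon\|^2$. The maximizer $\Pi(e^*+s\varepsilon)$ is continuous in $s$, so the derivative in $s$ is $\|\Pi(e^*+s\varepsilon)-e^*\|^2/s^2$. Hence $\E\psi(\tau\varepsilon)=\Psi$, which proves \eqref{eq:onesided}.

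In a well specified model, $G(A)\ge-\sum_{i\in A}L(q_i^*,Y_i)$. Thus $\E G(A)\ge e^*(A)$ for every nonrandom $A$. Since $\hat e(N)=G(N)$ and $|t|=2t_+-t$, we get $\E\|\hat e-e^*\|_1\le2\E\|(\hat e-e^*)_+\|_1$. The Cauchy--Schwarz inequality gives the first bound in \eqref{eq:twosided}.

For the second, apply Lemma~\ref{lem:compare} with $u=e^*$. We have just seen that $\E\Delta(E_c)\ge0$. By \eqref{eq:noise} and \eqref{eq:gauss}, $\E\Delta(U_c)\le\frac\tau2\E\max_{W\in\U}\varepsilon(W)$. It remains to note that $\varepsilon(W)\le(\Pi\varepsilon)(W)\le\sqrt n\,\|\Pi\varepsilon\|$.
\end{proof}

Inequality \eqref{eq:onesided} controls underestimation of the Bayes risk even if $T$ is not monotone in the covariate.

\begin{example}
Let $z_1<\dots<z_n$. For isotonic $\theta$, \citet{Zhang} shows that
\[
\risk(\theta,s)\le C\big(s^{4/3}(\theta_n-\theta_1)^{2/3}n^{1/3}+s^2(1+\log n)\big).
\]
So $\Psi=O(n^{1/3})$, and the mean absolute error of $\hat e$ is $O(n^{-1/3})$ uniformly over well specified models. For expected shortfall this rate cannot be improved. Indeed, if $Y_i\in\{0,1\}$ and $p_i=P_i(\{0\})<\alpha$, then $e_i^*=1-p_i/\alpha$, and the problem is ordinary monotone binary regression.

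If $\theta$ takes $k$ values, then $\risk(\theta,s)\le s^2k(1+\log(n/k))$ \citep[Theorem 3.2]{Bellec}. For such $e^*$, the mean absolute error is $O(\sqrt{k\log n/n})$, however many values $q^*$ takes.

On the cubic lattice in dimension $d\ge2$, we have $\risk(0,1)\le Cn^{1-2/d}\log^8n$ \citep{Han}. The mean squared error of $\hat e$ is then $O(n^{-1/d}\log^4n)$. Up to the logarithm, this is the minimax rate for a monotone mean.
\end{example}

\subsection{Total orders}

An oracle that knows $q^*$ can form the responses $u_i=-L(q_i^*,Y_i)$, which are unbiased for $e_i^*$, and compute $\Pi u$. We compare $\hat e$ with this estimator under the margin condition
\begin{equation}\label{eq:margin}
|V(\eta,P_i)|\ge\kappa|\eta-q_i^*|,\qquad\eta\in[a,b],\ i\in N,
\end{equation}
for some $\kappa>0$. For the mean it always holds. For quantiles it holds if the $P_i$ have densities that are uniformly bounded below on neighborhoods of $q_i^*$ of a fixed size.

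\begin{theorem}\label{thm:oracle}
Let $z_1<\dots<z_n$ with $n\ge2$. Suppose that the model is well specified, that \eqref{eq:margin} holds, and that $H_0$ has a bounded density on $[a,b]$. Then, with probability at least $1-1/n$,
\[
\max_{U\in\U}R(U)\le C\log^2n\qquad\text{and}\qquad\frac1n\|\hat e-\Pi u\|^2\le C\Big(\frac{\log n}{n}\Big)^{4/5},
\]
where $C$ depends only on $a$, $b$, $V$, $L$ and $\kappa$.
\end{theorem}
\begin{proof}
The constant $C$ may change from line to line. With probability at least $1-1/n$, all intervals $I\subseteq N$ and all $\eta\in[a,b]$ satisfy
\begin{equation}\label{eq:event}
|v_\eta(I)-\E v_\eta(I)|\le\lambda\sqrt{|I|},\qquad\lambda=C\sqrt{\log n}.
\end{equation}
To see this, fix $I$ and cut $[a,b]$ at $O(n)$ points so that $\eta\mapsto\E v_\eta(I)$ increases by at most one on each open interval between them. Apply Hoeffding's inequality to the values and the one-sided limits of $v_\eta(I)$ at these points, take a union bound over all $O(n^3)$ events, and use monotonicity in $\eta$. From now on we assume \eqref{eq:event}.

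Let $M_\eta(I)$ be the maximum of $-v_\eta(W)$ over the final segments $W$ of $I$, including the empty one. By \eqref{eq:incr} and Lemma~\ref{lem:one}(a),
\begin{equation}\label{eq:GM}
G(I)=-\sum_{i\in I}L(a,Y_i)+\int_{(a,b]}M_\eta(I)\diff H_0(\eta).
\end{equation}

\noindent\textbf{Step 1:} For adjacent intervals $I<I'$, we show that
\begin{equation}\label{eq:split}
G(I)+G(I')-G(I\cup I')\le C\log^2n .
\end{equation}
Let $m=\min I'$ and $\Gamma_\eta=M_\eta(I)+M_\eta(I')-M_\eta(I\cup I')$.

If $\eta>q_m^*$, we use $M_\eta(I\cup I')\ge M_\eta(I')$ to get $\Gamma_\eta\le M_\eta(I)$. In this case $V(\eta,P_i)\ge\kappa(\eta-q_m^*)$ for $i\in I$.

If $\eta<q_m^*$, we use $M_\eta(I\cup I')\ge M_\eta(I)-v_\eta(I')$. It shows that $\Gamma_\eta$ is at most the maximum of $v_\eta$ over the initial segments of $I'$. In this case $V(\eta,P_i)\le-\kappa(q_m^*-\eta)$ for $i\in I'$.

In both cases, \eqref{eq:event} gives
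\[
\Gamma_\eta\le\max_{0\le k\le n}\big(\lambda\sqrt k-\kappa|\eta-q_m^*|k\big)\le\min\Big\{\lambda\sqrt n,\ \frac{\lambda^2}{4\kappa|\eta-q_m^*|}\Big\}.
\]
We integrate, using the first bound for $|\eta-q_m^*|\le n^{-1/2}$ and the second elsewhere, and obtain \eqref{eq:split}. Since $\hat q$ is a feasible fit on $N\setminus U$, we have $R(U)\le G(N\setminus U)+G(U)-G(N)$. This proves the first claim.

\medskip
\noindent\textbf{Step 2:} Let $\Delta(I)=G(I)-u(I)$, which is nonnegative because $q^*$ is isotonic. We show that every interval $I$ satisfies
\begin{equation}\label{eq:local}
\Delta(I)\le C\lambda^{4/3}|I|^{1/3}.
\end{equation}
By \eqref{eq:GM}, $\Delta(I)$ is the $H_0$-integral of $M_\eta(I)+v_\eta(I\cap\{q^*\ge\eta\})$ over $(a,b]$. The final segment that attains $M_\eta(I)$ differs from $I\cap\{q^*\ge\eta\}$ by an interval $F$. The integrand is either $-v_\eta(F)$ with $q^*<\eta$ on $F$, or $v_\eta(F)$ with $q^*\ge\eta$ on $F$. For $\gamma>0$, let $n_\eta$ count the $i\in I$ with $|\eta-q_i^*|<\gamma$. The integrand is at most
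\[
\lambda\sqrt{|F|}-\kappa\sum_{i\in F}|\eta-q_i^*|\le\lambda\sqrt{n_\eta}+\max_{k\ge0}\big(\lambda\sqrt k-\kappa\gamma k\big)\le\lambda\sqrt{n_\eta}+\frac{\lambda^2}{4\kappa\gamma}.
\]
As $\int n_\eta\diff\eta\le2\gamma|I|$, the Cauchy--Schwarz inequality gives $\Delta(I)\le C(\lambda\sqrt{\gamma|I|}+\lambda^2/\gamma)$. The choice $\gamma=\lambda^{2/3}|I|^{-1/3}$ yields \eqref{eq:local}.

\medskip
\noindent\textbf{Step 3:} Put $E_c=\{\Pi u\ge c\}$. If $E_c\subseteq U_c$, then $\Delta(U_c)-\Delta(E_c)\le\Delta(U_c\setminus E_c)$ by Lemma~\ref{lem:super}. Otherwise $U_c\subseteq E_c$, and by \eqref{eq:split},
\[
\Delta(U_c)-\Delta(E_c)\le\Delta(E_c\setminus U_c)+\Delta(U_c)-\Delta(E_c)\le C\log^2n .
\]
Let $X=\|\hat e-\Pi u\|^2$, so that $\int|U_c\setminus E_c|\diff c\le\|\hat e-\Pi u\|_1\le\sqrt{nX}$. Lemma~\ref{lem:compare}, \eqref{eq:local} and H\"older's inequality give
\[
X\le C\lambda^{4/3}(nX)^{1/6}+C\log^2n .
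\]
Hence $X\le C\lambda^{8/5}n^{1/5}+C\log^2n\le Cn^{1/5}\log^{4/5}n$.
\end{proof}

Whenever the oracle has mean squared error of the usual order $n^{-2/3}$, the estimator $\hat e$ therefore has the same error to first order, including the constant.

The theorem also shows how little is lost when simultaneous optimality fails for pairs. On its event, since $R(U_c)=0$ for $c\notin J$, Corollary~\ref{cor:pairs}(b) gives
\[
\Lambda(\hat q,\hat e)-\Lambda(q,e)+\sum_{i=1}^nB_\phi(\hat e_i,e_i)\le CH_2(J)\log^2n
\]
for all losses and all isotonic pairs at once. Thus the average loss of $(\hat q,\hat e)$ is within $O(\log^2n/n)$ of the optimum for every loss. Suppose further that $H_2$ has a density bounded away from zero on $J$. Then every isotonic pair with $e\in J^n$ and $\Lambda(q,e)\le\Lambda(\hat q,\hat e)$ satisfies $\|e-\hat e\|^2/n=O(\log^2n/n)$, and so inherits the oracle property. This applies to the optimal pairs with values in $[a,b]\times J$. It also applies to every iterate of the alternating algorithm of \citet{MZ}, which starts from $\hat q$ and the best second component for $\hat q$.

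\appendix
\section{Hardness with two covariates}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the unweighted maximum cut problem, which is NP-complete \citep{Garey}. Let a graph with vertices $1,\dots,K$ and $M\ge1$ edges be given.

\medskip
\noindent\textbf{Step 1: The data.} Fix a rational $c_0$ in the interval from the theorem, and note that $w(c_0)>0$. Let $\delta=1/(CM)$, where the integer $C$ depends only on $w$, $c_0$ and $\alpha$. We take $C$ so large that $\delta\le(1-\alpha)/2$, that $J_0=[c_0,c_0+\delta]$ lies in the interval, and that
\begin{equation}\label{eq:window}
\max_{J_0}w\le2\min_{J_0}w,\qquad\max_{J_0}w'\le\Big(1+\frac1{4M}\Big)\min_{J_0}w' .
\end{equation}
Put $s=\delta/(5M(K+M+1))$ and $\gamma_p=c_0+5Msp$ for $p=1,\dots,K+M$. Fix an integer $t_0\ge c_0+1$ and put $t_k=t_0+k$.

List the vertices in increasing order, and insert each edge $j=\{k,l\}$ with $k<l$ somewhere between $k$ and $l$. Let $p(k)$ and $p(j)$ be the positions in this list. We use the following covariate values $z\in\R^2$, and give each an intercept $\beta_z$ and a slope $s_z$:
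\[
\begin{array}{l|c|c|c}
&z&\beta_z&s_z\\\hline
\text{vertex }k&(p(k),k)&\gamma_{p(k)}&\theta_k\\
\text{lower end of }j=\{k,l\}&(p(j),k)&\gamma_{p(j)}+2s&-s\\
\text{upper end of }j=\{k,l\}&(p(j),l)&\gamma_{p(j)}-2s&s
\end{array}
\]
The numbers $\theta_k\in[-2Ms,2Ms]$ are chosen in Step~3. We call the two coordinates of $z$ its column and its row.

At a value $z$ in row $k$ we place $m$ observations. A fraction $\alpha/2$ of the responses equals $2\beta_z-t_k$, a fraction $\alpha(1/2-s_z)$ equals $t_k$, and the rest equals $t_k+1$. Let $u_z(q)$ be the average of $-L(q,y)=q-(q-y)_+/\alpha$ over these responses. Then $u_z$ is increasing on $(-\infty,t_k]$ and decreasing on $[t_k+1,\infty)$, and
\[
u_z(t_k+\chi)=\beta_z+s_z\chi,\qquad\chi\in[0,1].
\]

\noindent\textbf{Step 2: The minimal loss.} The total loss of an isotonic pair is
\begin{equation}\label{eq:total}
m\sum_z\big[w(e_z)\big(e_z-u_z(q_z)\big)-\phi(e_z)\big].
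\end{equation}
As $w\ge0$, it does not increase when the numbers $u_z(q_z)$ increase. We may thus project $q_z$ onto $[t_k,t_k+1]$ in each row $k$, which preserves isotonicity. In row $k$, the points to the left of the vertex have positive slope and a value of $q$ at most that of the vertex. The points to the right have negative slope and a value at least that of the vertex. We may therefore replace all values in the row by that of the vertex. It suffices to consider $q=t_k+\chi_k$ on row $k$, with $\chi\in[0,1]^K$, and every such $q$ is isotonic.

For fixed $\chi$, the summands in \eqref{eq:total} equal $B_\phi(u_z(q_z),e_z)$ up to terms that do not involve $e$. By \eqref{eq:breg} and Lemma~\ref{lem:one}(a) for the mean, the isotonic least squares fit to $(u_z(q_z))_z$ is an optimal $e$. The values $u_z(q_z)$ in column $p$ are within $2Ms$ of $\gamma_p$, so the constraints between different columns are inactive. In the column of an edge, the lower end has the larger value, so the two values are pooled. The minimum of \eqref{eq:total} over $e$ is thus $-m\Phi(\chi)$, where
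\[
\Phi(\chi)=\sum_{j=\{k,l\}}2\phi\Big(\gamma_{p(j)}+\frac s2(\chi_l-\chi_k)\Big)+\sum_{k=1}^K\phi\big(\gamma_{p(k)}+\theta_k\chi_k\big).
\]
Since $\Phi$ is convex, its maximum over $[0,1]^K$ is attained on $\{0,1\}^K$.

\medskip
\noindent\textbf{Step 3: Cuts.} For an edge $j$ and $\gamma=\gamma_{p(j)}$, put
\[
\lambda_j=\phi(\gamma+\tfrac s2)-\phi(\gamma-\tfrac s2),\qquad\mu_j=\phi(\gamma+\tfrac s2)+\phi(\gamma-\tfrac s2)-2\phi(\gamma).
\]
For $\chi\in\{0,1\}^K$, the term of this edge in $\Phi$ equals
\[
2\phi(\gamma)+\lambda_j(\chi_l-\chi_k)+\mu_j\one\{\chi_k\ne\chi_l\}.
\]
Let $\mu=\min_j\mu_j$. Then $\mu\ge\frac14s^2\min_{J_0}w'$, so $1/\mu$ is polynomially bounded. By \eqref{eq:window}, $\mu_j\le(1+\frac1{4M})\mu$.

Let $a_k$ be the coefficient of $\chi_k$ in the sum of the linear terms of all edges. Then $|a_k|\le Ms\max_{J_0}w$. By \eqref{eq:window}, the function
\[
\theta\mapsto\phi(\gamma_{p(k)}+\theta)-\phi(\gamma_{p(k)})+a_k
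\]
has a zero in $[-2Ms,2Ms]$. It is Lipschitz with constant $\max_{J_0}w$. A search over a grid of polynomial size therefore finds, in polynomial time, a point $\theta_k$ at which its absolute value is at most $\mu/(8K)$. All slopes then have a common denominator of polynomial size, so $m$ can be taken of polynomial size as well.

With these choices, the size $\operatorname{cut}(\chi)$ of the cut defined by $\chi\in\{0,1\}^K$ satisfies
\[
|\Phi(\chi)-\Phi(0)-\mu\operatorname{cut}(\chi)|\le\mu/4+\mu/8 .
\]
Hence the graph has a cut of size at least $h$ if and only if the minimal loss is at most $-m(\Phi(0)+\mu(h-1/2))$. This equivalence is unaffected by an error smaller than $m\mu/8$ in the threshold, so a suitable rational threshold can be computed in polynomial time.
\end{proof}

\end{document}
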